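# How Many Copies Does a Hierarchy of Machines Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parr and Russell's method for planning and learning with hierarchical abstract machines copies each subroutine once for every context in which it can be called. A hierarchy with $m$ states and an acyclic call graph grows into a tree with $N$ states, and $N$ can be exponential in $m$. We determine how much of this growth is unavoidable in the worst case, for machines with deterministic transition functions. In deterministic environments with discounted rewards, the number of machine states needed for optimal behavior is $\sqrt N$, up to factors polynomial in $m$ and the size of the environment. The lower bound is unconditional and holds in a one-state environment once the effective horizon is at least of order $N$. For loop-free machines, $\sqrt N$ also governs the time needed to compute the optimal value to high precision, assuming the Strong Exponential Time Hypothesis. In stochastic environments almost nothing can be saved. A fixed three-state environment forces $\Omega(N/\log N)$ machine states for exact optimality, and environments of polylogarithmic size force $N/\mathrm{polylog}\,N$ states for any constant fraction of the optimal value.

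## 1 Introduction

Much of the appeal of hierarchical control comes from reuse. A skill is written once and invoked wherever it is needed, so a short description can organize a very long activity. One would like optimization to preserve this economy. For undiscounted planning in a deterministic world it does: the best way to carry out a subtask between two given states is the same wherever the subtask occurs.

Parr and Russell [17] brought hierarchical task descriptions to discounted Markov decision processes (MDPs). Their *hierarchical abstract machines* (HAMs) are finite-state controllers that call one another and leave some choices open. They show that the best way to make these choices is the solution of an induced decision process, and that a form of Q-learning finds it. Their first footnote gives the price: the call graph must be a tree, so a machine used in several places must be copied. A hierarchy with $m$ states expands to one with $N$ states, possibly exponentially many, and both the induced process and the Q-table are built on the expansion.

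This paper asks how far any method could improve on that expansion. After reviewing the definitions, we prove the following for acyclic call graphs and deterministic machine transitions: **1)** In a deterministic discounted MDP with $S$ states, optimal behavior can be expressed with $O(mS^4\sqrt N)$ machine states. **2)** There are hierarchies with $m=O(\log N)$ that need $\Omega(\sqrt N)$ states in a one-state MDP, provided that the horizon is at least of order $N$. **3)** For loop-free machines and deterministic MDPs, the optimal value can be approximated in time $\sqrt N$ times a polynomial, and the exponent is optimal under the Strong Exponential Time Hypothesis. **4)** In one stochastic MDP with three states, optimal behavior can need $\Omega(N/\log N)$ states, for every discount factor. **5)** In stochastic MDPs of polylogarithmic size, a constant fraction of the optimal value can need $\Omega(N/\log^5N)$ states. The lower bounds on size use no complexity assumption, and they hold even if the solver may discard the given machines and invent new ones.

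## 2 Markov Decision Processes

We consider finite MDPs with $S$ states, a fixed start state, and a discount factor $\beta\in(0,1)$. The *horizon* is $T=1/(1-\beta)$. An MDP is *deterministic* if each state and action determine the next state. Where we say so, we also allow $\beta=1$.

Our running example, $M_1$, has one state and three actions $U$, $D$ and $W$ (up, down and wait), with rewards $1$, $-1$ and $0$. The *height* is the undiscounted reward collected so far. Suppose a sequence of $L$ actions starts at height $h$, is at height $h_t$ after action $t$, and ends at $h_{L-1}=0$. Summation by parts shows that its discounted reward is

$$-h+(1-\beta)\sum_{t=0}^{L-1}\beta^t h_t. \tag{1}$$

## 3 Hierarchical abstract machines and programs

A HAM is a finite set of machines, one of which is the root. An **action** state executes a primitive action. A **call** state invokes a machine, and a **stop** state ends the current invocation. At a **choice** state, a policy selects one of the permitted successors. Start states, permitted successors, and transitions out of action and call states may all depend on the current environment state. We take this dependence to be deterministic, although [17] also allows random transitions. Only actions take time, and we assume that no run continues forever without acting. No reward is collected after the root stops.

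Let $H$ be a HAM with $m$ states in total and an acyclic call graph. Its *expansion* gives every call state a private copy of the machine it calls, recursively. A machine $X$ with $|X|$ states expands to

$$N_X=|X|+\sum_{\text{call states }c\text{ of }X}N_{\mathrm{callee}(c)}$$

states, and $N$ denotes this number for the root. Note that $\log N=O(m)$. We call $H$ *loop-free* if the transition graph of each machine is acyclic. We write $V^*$ for the best value of any policy for $H$, including policies that depend on the history. By Lemmas 1 and 2 of [17], the expansion and the environment together form an MDP, so $V^*$ is attained by a stationary deterministic policy on pairs of an expanded machine state and an environment state.

A *program* is a HAM without choice states, executed with a call stack. Its size is its number of states *before* expansion. A program is *$H$-consistent* if there is a policy for $H$ such that, on every trajectory of positive probability, the two execute the same actions and stop together. It is *optimal* if it is $H$-consistent and has value $V^*$. Its machines need not resemble those of $H$.

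Suppose we copy some of the machines of $H$ and then fix the choices by a table indexed by machine state and environment state. Bypassing the choice states gives an $H$-consistent program of no greater size. Hence an optimal program of size at most $N$ always exists. Conversely, a lower bound on program size limits every attempt to run HAMQ-learning on a partial expansion, whatever the update rule, because the greedy policy of its Q-table is such a program.

We build examples with the following notation. An action name denotes the machine that executes it once, and $\mathit{skip}$ stops immediately. The machine $XY$ calls $X$ and then $Y$, and $X|Y$ chooses which one to call. The machine $X^a$ runs $X$ a total of $a$ times. By repeated doubling it needs $O(\log a)$ additional states, and its expansion has size $\Theta(aN_X)$.

Our lower bounds on size use a fact from grammar-based compression [4, 14], which we prove in the form needed here.

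**Lemma 1** Let a program of size $g$ make a complete finite run in which the environment state never changes, and let $w$ be the string of actions executed.

(a) The string $w$ has at most $g\ell$ distinct substrings of length $\ell$.

(b) If some actions are designated as separators, then $w$ has at most $2g$ distinct substrings that consist of a separator, a nonempty string of other actions, and a separator.

**Proof** All invocations of a given machine pass through the same states and produce the same string. None enters one of its own states twice, since it would then never stop. For each machine that is invoked, fix one invocation. For each state of that invocation that produces an action, directly or through a call, mark the first position of $w$ that it produces. There are at most $g$ marks.

Given an occurrence of a nonempty substring, take the innermost invocation that produces all of it, and pass to the corresponding occurrence in the fixed invocation of the same machine. This occurrence does not lie within the output of a single call state. Either it is the output of an action state, or it meets the outputs of two states and so contains the first position of the later one. In both cases it covers a mark. A position is covered by at most $\ell$ occurrences of the kind in (a), and by at most two of the kind in (b). $\square$

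## 4 Sharing machines in deterministic environments

With discounting, the best way to perform a subtask depends on what follows it. An agent should hurry if the future is good and linger if it is bad. In a deterministic environment, however, duration is the only additional feature that a caller cares about. Small machines have few possible durations, and large machines have few copies. Together these facts give the following:

**Theorem 1** For any deterministic discounted MDP and any HAM with an acyclic call graph, there is an optimal program of size $O(mS^4\sqrt N)$. The machines may contain loops.

**Proof** Call a machine $X$ *light* if $N_X\le\sqrt N$, and *heavy* otherwise. We may assume $N>1$, so the root is heavy. The copies of any one machine head disjoint subtrees of the expansion. A heavy machine therefore has at most $\sqrt N$ copies, and the heavy copies contain at most $m\sqrt N$ states in all.

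Fix an optimal stationary policy $\pi$ on the expansion, and let $\rho$ be its run. Call an invocation *simple* if neither it nor any invocation nested in it enters one of its own states twice in the same environment state. An invocation in $\rho$ that returns cannot repeat a pair of an expanded machine state and an environment state, since it would cycle forever. It is therefore simple, and if its machine is light it executes at most $S\sqrt N$ actions.

The *type* of a returning invocation is $\tau=(X,s,s',\ell)$, which lists its machine, its initial and final environment states, and its number of actions. Consider the types with $X$ light and $\ell\le S\sqrt N$ that are realized by a simple invocation under some sequence of choices. For each one we build a choice-free machine $P_\tau$. Started in $s$, it performs a legal execution of $X$ of type $\tau$, and it earns at least as much discounted reward as every simple invocation of that type.

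The construction is by induction on the call graph. Take a best simple invocation of type $\tau$, of which there are finitely many, and write its own action and call states in a straight line. Let each call state call $P_{\tau'}$, where $\tau'$ is the type of the corresponding nested invocation. That invocation is simple, light and no longer than its parent, so $P_{\tau'}$ is already defined. The replacement preserves the time and the environment state at every return, so the execution remains legal and its reward does not decrease. Each $P_\tau$ has at most $|X|S+1$ states. Their total size is at most

$$\sum_X(|X|S+1)\,S^2\,(S\sqrt N+1)=O(mS^4\sqrt N).$$

Now keep all heavy copies, with their choices fixed by $\pi$. Split each of their states that calls a light machine into $S$ states, one for each environment state on entry. Since $\pi$ is stationary, each new call state determines an invocation. If this invocation occurs in $\rho$ and returns with type $\tau$, call $P_\tau$. At most one of these invocations in $\rho$ fails to return. For that one, keep its subtree of the expansion, which has at most $\sqrt N$ states, and follow $\pi$. Call states not reached by $\rho$ are irrelevant.

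The run of the resulting program is $\rho$ with some invocations replaced by others of the same type and no smaller reward. The program is therefore optimal. $\square$

For a loop-free HAM with $\beta=1$, we can drop $\ell$ from the type and treat every machine as light. The same construction then gives size $O(mS^3)$, which is the familiar economy of undiscounted planning. The next theorem shows that discounting alone destroys this economy. For $k\ge1$ and $B$ a positive multiple of 32, define

$$H_{B,k}=\Big(\big(D^k\,(W^k|\mathit{skip})\big)^B\;U^{k(B+1)}\Big)^B\;D^{kB}.$$

This HAM is loop-free, with $m=O(\log(kB))$ and $N=\Theta(kB^2)$. It runs $B$ *blocks*. Each block descends with optional pauses and then climbs to a point slightly above its start.

**Theorem 2** In $M_1$ with horizon $T\ge32kB^2$, every $H_{B,k}$-consistent program of size at most $B/32$ has value at most $V^*-k^2B/(32T)$. In particular, for $k=1$, every optimal program has size $\Omega(\sqrt N)$.

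**Proof** Treat $U^k$, $D^k$ and $W^k$ as single steps with discount $\gamma=\beta^k$, and put $\delta=1-\gamma$. Then

$$\frac{k}{2T}\le\delta\le\frac kT\le\frac1{32B^2}.$$

We measure reward in units of $1+\beta+\dots+\beta^{k-1}=\delta T$. The steps then have rewards $1$, $-1$ and $0$, and (1) applies with $\gamma$ in place of $\beta$. Number the blocks $0,\dots,B-1$. Whatever the choices, block $i$ begins at height $i$, and its $j$th option $W^k|\mathit{skip}$ occurs at height $i-j$. Heights stay in $[-B,B]$, the final height is $0$, and a run has at most $4B^2$ steps.

At any position in the expanded sequence of steps and options, let $h$ be the height, let $x$ be the optimal value of the remainder, and put $e=x+h$. By (1), $|e|\le4\delta B^3\le B/8$, and so $|x|\le2B$. Let primes denote the next position. Across a step with reward $r$ we have $x=r+\gamma x'$ and $h'=h+r$. Across an option we have $x=\max(x',\gamma x')$ and $h'=h$. In both cases $|e-e'|\le\delta|x'|\le2\delta B$. A block consists of $3B+1$ steps and options, so $e$ varies within it by at most $8\delta B^2\le1/4$.

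Let $e_i$ be the value of $e$ at the start of block $i$, and put $\theta_i=i-e_i$. Let $x_{ij}$ be the optimal value just after option $j$ of block $i$. We have shown that

$$|\theta_i-i|\le B/8,\qquad \theta_{i+1}-\theta_i\ge3/4,\qquad |x_{ij}-(j-\theta_i)|\le1/4.$$

At that option, skipping is worth $x_{ij}$ and waiting is worth $\gamma x_{ij}$. Waiting is right when $x_{ij}<0$, skipping is right when $x_{ij}>0$, and the wrong choice costs $\delta|x_{ij}|$.

Consider a consistent program of size $g\le B/32$, and restrict attention to the $B/2$ blocks with $B/4\le i<3B/4$. Call such a block *bad* if one of its choices costs at least $3\delta/4$, and *good* otherwise. If $i'\ge i+4$, there is an integer $j$ in $[\theta_i+1,\theta_{i'}-1]\subseteq[1,B]$. Then $x_{ij}\ge3/4$ and $x_{i'j}\le-3/4$. So if blocks $i$ and $i'$ make the same choices, one of them is bad. Each sequence of choices is thus used by at most four good blocks.

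The descent of each of these blocks lies between two $U$ actions and determines the block's choices. By Lemma 1(b), at most $2g$ sequences of choices occur. Hence at most $8g\le B/4$ blocks are good, and at least $B/4$ are bad.

Telescoping the Bellman equations along the run shows that the program's loss is the discounted sum of the costs of its choices. Every discount is at least $\gamma^{4B^2}\ge7/8$, so the loss is at least $(B/4)(3\delta/4)(7/8)\ge\delta B/8$. In the original units this is $\delta^2TB/8\ge k^2B/(32T)$. $\square$

The loss need not be small. When $T=32kB^2$, the bound is $\varepsilon T$ with $\varepsilon=(32B)^{-3}$. A loss below $\varepsilon T$ then requires $\Omega(\varepsilon^{-1/3})$ machine states.

The same exponent governs computation. The Strong Exponential Time Hypothesis (SETH) [11] implies that, for every $\eta>0$, no algorithm decides satisfiability of CNF formulas $\varphi$ with $n$ variables in time $2^{(1-\eta)n}\mathrm{poly}(|\varphi|)$. Below, $I$ is the length of the input, which consists of the MDP, the discount factor and the unexpanded HAM, with rational numbers written in binary.

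**Theorem 3** For deterministic discounted MDPs and loop-free HAMs with acyclic call graphs, $V^*$ can be computed to within $\varepsilon$ in time $\sqrt N\cdot\mathrm{poly}(I,\log(1/\varepsilon))$. Under SETH, $\sqrt N$ cannot be replaced by $N^{1/2-\eta}$ for any $\eta>0$, even for the environment $M_1$.

**Proof** *The algorithm.* For a state $q$ of a light machine, let $F_{q,s,s'}(x)$ be the maximum of $r+\beta^\ell x$ over executions that begin at $(q,s)$ and end with that machine stopping in environment state $s'$. Here $r$ is the discounted reward and $\ell$ is the number of actions. Triples with no such execution are omitted. Since the machines are loop-free, $\ell\le\sqrt N$. Each function is therefore the upper envelope of at most $\sqrt N+1$ lines with slopes in $[0,1]$.

We compute these functions with callees before callers, and successors before predecessors. A stop state gives the identity. An action state applies an affine map to its successor's function, and a choice state takes a maximum. A call state composes the callee's function with the successor's, and maximizes over the environment state on return. A composition of nondecreasing envelopes is again an envelope. Its breakpoints lie among those of the inner function and the preimages of those of the outer one, so it can be found by merging two sorted lists. Each state thus takes $\sqrt N\,\mathrm{poly}(I)$ arithmetic operations.

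We then run backward induction over the at most $mS\sqrt N$ pairs of a state in a heavy copy and an environment state. A call to a light machine is evaluated by applying its envelopes to the values already found for the return points, using binary search, and taking the maximum.

To control precision, let $R$ be $T$ times the largest absolute reward. All exact values lie in $[-R,R]$, and each $F$ maps this interval into itself. Fix a tolerance $\zeta$, and precompute $b_\ell\in[0,1]$ within $\zeta$ of $\beta^\ell$. Label each stored line with its $\ell$. After processing a state, replace each slope by $b_\ell$, round each intercept to a multiple of $\zeta$, and keep the highest line for each $\ell$. This changes the function on $[-R,R]$ by at most $(3R+1)\zeta$. Stored functions are 1-Lipschitz, so errors add under composition and do not grow under maximization. Every envelope therefore has error at most $2^m(3R+1)\zeta$. Backward induction, with values rounded to multiples of $\zeta$, accumulates $O(N)$ such errors. So $\mathrm{poly}(I,\log(1/\varepsilon))$ bits suffice.

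*The lower bound.* Call a loop-free machine over $M_1$ *balanced* if each of its executions ends at the height where it began. For such a machine, let $A_X(h)$ be the maximum of $\sum_t h_t$ over executions that start at the integer height $h$. Then

$$A_{XY}=A_X+A_Y,\qquad A_{X|Y}=\max(A_X,A_Y),$$

$$A_{U^aXD^a}(h)=A_X(h+a)+2ah+a^2,\qquad A_{D^aXU^a}(h)=A_X(h-a)+2ah-a^2.$$

Say that a pair $(X,Z)$ of balanced machines *represents* $f=A_X-A_Z$ at *cost* $N_X+N_Z$. The pair $(W,\mathit{skip})$ represents $h$, and $(UD,WW)$ represents $1$. Given pairs for $f$ and $f'$ of costs $c$ and $c'$, we obtain the following:

| Function | Pair | Cost at most |
|---|---|---|
| $-f$ | $(Z,\;X)$ | $c$ |
| $f+f'$ | $(XX',\;ZZ')$ | $c+c'+O(1)$ |
| $f^+=\max(f,0)$ | $(X\vert Z,\;Z)$ | $2c+O(1)$ |
| $f(h+a)$ | $(U^aXD^a,\;U^aZD^a)$ | $c+O(a)$ |
| $f(h-a)$ | $(D^aXU^a,\;D^aZU^a)$ | $c+O(a)$ |

Because machines are shared, a shift adds only $O(1+\log a)$ unexpanded states, and the other operations add $O(1)$.

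Let $\varphi$ be a CNF formula with $n$ variables. The function $\sigma(h)=(h+1)^+-h^+$ is the indicator of $h\ge0$. For $0\le j<n$, start from $\sigma(h-2^j)-\sigma(h-2^{j+1})$ and replace $f(h)$ by $f(h)+f(h-2^i)$ for $i=j+1,\dots,n-1$. The result equals bit $j$ of $h$ for $0\le h<2^n$. The initial cost is $O(2^j)$, and round $i$ doubles it and adds $O(2^i)$, so the final cost is $O(n2^n)$.

A literal is a bit or one minus a bit. For each clause $C$, let $v_C=(1-\sum_{\lambda\in C}\lambda)^+$, where the sum is over its literals. Then $(1-\sum_Cv_C)^+$ indicates whether the bits of $h$ satisfy $\varphi$, at cost $O(|\varphi|n2^n)$. Finally, replace $f(h)$ by $f(h)+f(h+2^i)$ for $i=0,\dots,n-1$. We obtain, in polynomial time, a pair $(X,Z)$ of cost $c=O(|\varphi|n4^n)$ such that $A_X(0)-A_Z(0)$ is the number of satisfying assignments.

Set $T=8c^3$. Every execution has at most $c$ actions, and its heights are at most $c$ in absolute value. By (1), $T$ times its discounted reward differs from $\sum_th_t$ by at most $c^3/T=1/8$. So $TV^*$ is within $1/8$ of $A_X(0)$ when $X$ is the root, and likewise for $Z$. Approximating both optimal values to within $1/(16T)$ determines the number of satisfying assignments. For $0<\eta<1/2$, an algorithm with exponent $1/2-\eta$ would do this in time $2^{(1-2\eta)n}\mathrm{poly}(|\varphi|)$, contradicting SETH. $\square$

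## 5 Sharing machines under uncertainty

In a stochastic environment a subroutine produces a distribution over final states, and invocations no longer fall into a few types. We give two examples in which nearly the whole expansion is needed. Both HAMs are loop-free.

The first environment, $M_3$, has states $1,2,3$ and starts in state 1. The action $\mathit{cash}$ leaves the state unchanged and pays 1 in states 1 and 2, and 0 in state 3. Three other actions pay nothing. Their next-state probabilities, in twelfths, are:

| Action | From state 1 | From state 2 | From state 3 |
|---|---|---|---|
| $a_+$ | $(6,3,3)$ | $(4,5,3)$ | $(4,4,4)$ |
| $a_-$ | $(2,3,7)$ | $(4,5,3)$ | $(4,4,4)$ |
| $b$ | $(5,4,3)$ | $(4,7,1)$ | $(4,4,4)$ |

**Theorem 4** Let $n=3^{k-1}$ and $H=(a_+|a_-)^n\,b^k\,\mathit{cash}$, so that $m=O(\log N)$. In $M_3$, for every $\beta\in(0,1]$, every optimal program has size $\Omega(N/\log N)$.

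**Proof** Let $(v_1,v_2,v_3)$ be the optimal values at some position in the sequence, and put $x=v_1-v_3$ and $y=v_2-v_3$. Just before $\mathit{cash}$ we have $x=y=1$. Backing up through $b$ maps $(x,y)$ to $\frac\beta{12}(x,3y)$. Backing up through $a_+|a_-$ maps it to

$$\tfrac\beta{12}\big(\max(2x-y,\,-2x-y),\;y\big)=\tfrac\beta{12}\big(2|x|-y,\;y\big).$$

In state 1, the unique optimal choice is $a_+$ if $x>0$ and $a_-$ if $x<0$. Counting the choices backward from the last, they are therefore given by the signs of the ratios $z_t=x/y$, where

$$z_0=3^{-k},\qquad z_{t+1}=2|z_t|-1.$$

By induction, $z_t\in[-1,1]$ and $3^kz_t$ is an odd integer congruent to $\pm2^t$ modulo $3^k$. In particular, $z_t\ne0$. If $z_t=z_{t'}$, then $4^t\equiv4^{t'}\pmod{3^k}$. The order of 4 modulo $3^k$ is $n$, so $z_0,\dots,z_{n-1}$ are distinct, and any two differ by at least $2\cdot3^{-k}$.

The map $z\mapsto2|z|-1$ doubles the distance between points of the same sign. If two of these points had matching signs for $2k$ consecutive steps, their distance would reach $2(4/3)^k>2$, which is impossible. So all $n-2k+1$ windows of length $2k$ in the sign sequence are distinct.

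The trajectory that always remains in state 1 has positive probability under every policy. On this trajectory, an optimal program must execute the sign sequence in reverse. By Lemma 1(a), its size is at least $(n-2k+1)/(2k)$. Since $N=\Theta(n)$, the theorem follows. $\square$

This example fixes the environment and works for any discount factor, including the value 0.999 used in [17]. Its weakness is that a wrong choice can cost exponentially little. The second example removes this weakness by letting the environment grow slowly.

**Theorem 5** For every $d\ge2$ there are an MDP and a loop-free HAM, with $N\ge2^d$ and $S,m=O(\log^4N)$, and a number $g_0=\Omega(N/\log^5N)$ with the following property. For every $\beta\in(0,1]$, we have $V^*\ge\beta^N/2$, and every consistent program of size at most $g_0$ has value at most $5V^*/\sqrt d$.

**Proof** Choose a prime $q$ with $d^2\le q\le2d^2$, and put $n=q^d$ and $p=1/(nq)$. The environment has a start state, called the hub, and states $(j,y)\in\mathbb F_q^2$. There are three kinds of action:

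- $\mathit{bet}(j,y)$ moves the hub to $(j,y)$ with probability $p$. Otherwise, and in all other states, it does nothing.
- $\mathit{add}_i$, for $0\le i<d$, moves $(j,y)$ to $(j,y+j^i)$, where $0^0=1$. It does nothing at the hub.
- $\mathit{cash}$ leaves the state unchanged and pays 1 in the states $(j,0)$. There are no other rewards.

The machine $X_0$ goes through all $j\in\mathbb F_q$ in order, each time choosing $y$ and executing $\mathit{bet}(j,y)$. Let

$$X_{i+1}=(X_i\;\mathit{add}_i)^q,\qquad H=\mathit{add}_0\;X_d\;\mathit{cash}.$$

Then $S,m=O(q^2)=O(d^4)$ and $N=\Theta(nq^2)$, with $N\ge n\ge2^d$. Put $g_0=n/d=\Theta(N/d^5)$.

Index the $n$ calls of $X_0$ by $t=(t_0,\dots,t_{d-1})$, where $t_i$ counts the repetitions already completed in the current invocation of $X_{i+1}$. After call $t$, the action $\mathit{add}_i$ is executed $q-t_i$ more times in that invocation, and $q$ times in each later one. A bet $(j,y)$ that leaves the hub during call $t$ therefore ends in the state $(j,y-f_t(j))$, where

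$$f_t(j)=\sum_{i<d}t_i\,j^i.$$

Call the bet *correct* if $y=f_t(j)$. All runs execute the same number $\Lambda\le N$ of actions before $\mathit{cash}$. Making all $nq$ bets correctly is optimal, so

$$V^*=\beta^\Lambda\big(1-(1-p)^{nq}\big)\ge\beta^\Lambda/2.$$

Now take a consistent program of size $g\le g_0$, and consider its run on the trajectory that never leaves the hub. Every other run agrees with this one until it leaves, and each bet is the point of departure with probability at most $p$. The program's value is thus at most $\beta^\Lambda$ times the fraction of correct bets on this run.

Group the calls of $X_0$ by their strings of bets. Taking the $\mathit{add}$ actions as separators, Lemma 1(b) shows that there are at most $2g$ groups. In a group of $K$ calls, let $c_j$ count the calls whose bet at $j$ is correct. Two calls in the group can both be correct at $j$ only if their polynomials agree there, and distinct polynomials $f_t$ agree at fewer than $d$ points. Hence $\sum_jc_j^2\le Kq+K^2d$. By the Cauchy–Schwarz inequality,

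$$\sum_jc_j\le q\sqrt K+K\sqrt{qd}.$$

The group sizes sum to $n$, so a second use of the inequality bounds the total number of correct bets by $q\sqrt{2gn}+n\sqrt{qd}$. The fraction of correct bets is at most

$$\sqrt{2g/n}+\sqrt{d/q}\le(\sqrt2+1)/\sqrt d.$$

Since $\beta^\Lambda\le2V^*$, the program's value is at most $5V^*/\sqrt d$. $\square$

When the horizon is at least $N$, the optimal value here is bounded below by a positive constant, while the value of every program of size at most $g_0$ tends to zero as $d$ grows. The only random event in this environment is the departure from the hub.

## 6 Related work

*Context dependence* is a familiar difficulty in hierarchical reinforcement learning. Dietterich [7] distinguishes policies that optimize each subtask separately from those that are optimal for the whole hierarchy, and observes that discounting obstructs some abstractions because durations matter. Andre and Russell [1] give conditions under which parts of the value function can be shared safely. Parr [16] and Hauskrecht et al. [10] prepare several policies for a region to cover different exit values. Junges and Spaan [13] exploit repeated subroutines through abstraction and refinement, and Hahn et al. [9] summarize the call stack by a vector of exit values. Our envelopes use the same view of a subroutine as a function of its exit values. To our knowledge, this literature contains neither a general $\sqrt N$ bound for exact optimality nor matching lower bounds against arbitrary replacement hierarchies.

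*Undiscounted deterministic problems* can be solved without expansion. Knuth [15] finds minimum-cost derivations in a grammar, and Chatterjee and Velner [6] solve one-player pushdown systems with mean-payoff objectives in polynomial time. The remark after Theorem 1 is an instance of this standard approach. At the other extreme, Etessami and Yannakakis [8] show that stochastic problems with circular calls and multiple exits are undecidable.

*Finite-horizon MDPs* supply the closest earlier lower bounds, since a horizon written in binary can be expressed by a small HAM. Balaji et al. [2] prove that finding an optimal first action is EXPTIME-complete. Their reduction uses stochastic environments of growing size and does not identify the exponent of $N$. Our pairs of machines play the role of the offsets with which they eliminate subtraction. Irregular sequences of optimal decisions have long been known [3]. Chatterjee and Ibsen-Jensen [5] prove a $2^{\Omega(\sqrt{S\log S})}$ lower bound on the period of optimal counter-based strategies. A long period does not rule out a small hierarchical program, whereas Theorems 4 and 5 do.

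Several of our tools are standard elsewhere. Lemma 1 adapts the substring bound of Charikar et al. [4] and the string attractors of Kempa and Prezza [14]. The split at $\sqrt N$ is a meet-in-the-middle argument. The recurrence in Theorem 4 is the tent map, which Telgarsky [18] uses for lower bounds on neural networks. The polynomials in Theorem 5 form a Reed–Solomon code, and the counting is the argument behind the Johnson bound [12].

## 7 Conclusions and future work

The tree expansion used by Parr and Russell can be reduced to its square root in deterministic discounted environments, and no further, up to factors polynomial in the unexpanded problem. In the stochastic environments for which HAMs were designed, it is already optimal in the worst case to within a logarithmic factor. These limits concern the optimal behavior itself, so a better learning rule cannot avoid them while its output remains a deterministic hierarchy of finite machines. They do not apply to controllers that can inspect the call stack or compute with numerical registers.

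Several questions remain. Theorem 2 and the lower bound in Theorem 3 let the horizon grow with $N$, and we do not know the answer for deterministic environments with a fixed discount factor. Theorem 1 allows loops, but our algorithm does not. We have not tried to minimize the factor $S^4$, which confines the improvement to hierarchies whose expansion is much larger than the environment. Finally, it would be useful to know which noisy environments, such as mazes with local slips, retain some of the saving available in deterministic ones.
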